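# Acceleration of Min-Sum-Min Message-Passing for Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-sum-min algorithm stabilizes min-sum by a feedback penalty that resists every change of the estimates. We ask whether this brake, with one nonnegative weight per directed edge, can lower the order of the asymptotic convergence time in the condition number $\kappa$. We first consider $(1-\epsilon)J_0+\epsilon I$ as $\epsilon\to0$, where $J_0\succeq0$ is fixed, its null space is spanned by a vector without zero entries, and its graph has more edges than nodes. If the problem is walk-summable, all weights need time $\Omega(\kappa)$. If it is not, suitable weights give $O(\sqrt\kappa)$. A sign-alternation condition of order $m$ at one node gives $O(\kappa^{1/m})$, and every $m$ occurs. The constants depend on $J_0$. We then consider matrices whose rows share the same magnitudes. Under explicit inequalities on these magnitudes and the largest eigenvalue, closed-form weights give $O(\sqrt\kappa)$ uniformly in the dimension. This covers the periodic thin-plate model and, with the original single weight, the edge Laplacians of regular graphs of degree at least three.

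**Keywords:** quadratic optimization, Gaussian belief propagation, min-sum-min, walk-summability, acceleration.

## 1 Introduction

We study distributed algorithms for the problem

$$\min_{x\in\mathbb R^n}\Big(\frac12x^\top Jx-h^\top x\Big),\tag{1}$$

where $J=I-R$ is symmetric positive definite with unit diagonal. The solution is $x^*=J^{-1}h$, and the condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$. Information travels over the graph $G=(V,E)$ that joins $i$ and $j$ when $R_{ij}\neq0$. We assume throughout that $n\ge2$ and that $G$ is connected. The matrix $J$ is *attractive* if $R\ge0$ entrywise, and *walk-summable* if $\bar R=[|R_{ij}|]$ has spectral radius $\rho(\bar R)<1$.

The min-sum algorithm solves (1) when $J$ is walk-summable [8,9]. Several modifications have been proposed for other matrices. Ruozzi and Tatikonda [13] reweight the messages, and prove that the variances can always be made to converge. Johnson, Bickson and Dolev [6] run min-sum on a walk-summable matrix $J+\gamma I$, and correct the result by feedback in an outer loop. That loop contracts by the factor $\gamma/(\gamma+\lambda_{\min})$. They also describe a single-loop version, and leave the choice of the loading open.

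The min-sum-min algorithm of Zhang and Heusdens [16] places the feedback on the edges. Each edge keeps its own estimates of its two variables and pays a penalty for changing them. Convergence is proved in [16] for sufficiently strong feedback, by comparison with the Jacobi-relaxation algorithm [1], whose convergence time is of order $\kappa$. To our knowledge, no better order has been proved for any of these modifications beyond walk-summability.

The order $\sqrt\kappa$ is classically reached by extrapolation, as in the Chebyshev and heavy-ball methods [4,10]. Delayed self-reinforcement [2] uses past values in a similar way. The closest result for message-passing is due to Rebeschini and Tatikonda [11], who showed that a reweighted min-sum algorithm is accelerated on the consensus problem. A convex penalty pulls the estimates back, and so it appears to do the opposite of extrapolation.

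In this paper we ask *whether feedback alone can accelerate, and for which matrices*. We let each directed edge have its own nonnegative weight. For attractive matrices, we show that feedback never improves on min-sum (Theorem 1). Near a fixed singular matrix, we show that one frustrated edge suffices for the order $\sqrt\kappa$, and that suitably arranged frustration gives $\kappa^{1/m}$ (Theorem 2). Under the assumptions in Table 1, acceleration is therefore possible exactly when walk-summability fails.

**Table 1.** Asymptotic convergence time, with tuned parameters, for $J=(1-\epsilon)J_0+\epsilon I$ as $\epsilon\to0$. Here $J_0\succeq0$ is fixed, its null space is spanned by a vector without zero entries, and $|E|>|V|$.

| | $J$ is walk-summable | $J$ is not walk-summable |
|---|---|---|
| Jacobi-relaxation [1] | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| double-loop with $J+\gamma I$ [6] | no loading needed | $\Omega(\kappa)$ |
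| Chebyshev, heavy-ball [4,10] | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |
| min-sum-min with edge weights (this paper) | $\Omega(\kappa)$ | $O(\sqrt\kappa)$, and $O(\kappa^{1/m})$ given a node of order $m$ |

The constants in Table 1 depend on $J_0$. We also give closed-form weights for a class of homogeneous matrices, with a rate that is uniform in $n$ (Theorem 3). When all couplings have the same magnitude, these weights coincide, and it is the unmodified algorithm of [16] that is accelerated.

## 2 Min-Sum-Min Message-Passing with Edge Weights

In this section we describe the algorithm, write its updates in vector form, and define the convergence time.

### 2.1 Message-Passing Framework

Let $N(i)$ be the set of neighbors of $i$, and let $\vec E$ be the set of ordered pairs $[i,j]$ of adjacent nodes. At time $t$, each $[i,j]\in\vec E$ carries a message $m_{ij}^{(t)}(x_j)$ and an estimate $\hat x_{ij}^{(t)}$ of $x_i^*$. All of them start at zero. Given weights $\sigma_{ij}\ge0$, put

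$$\psi_{ij}^{(t)}(x_i)=\frac12x_i^2-h_ix_i+\sum_{k\in N(i)\setminus j}m_{ki}^{(t)}(x_i)+\frac{\sigma_{ij}}2\big(x_i-\hat x_{ij}^{(t)}\big)^2 .$$

All edges then compute, in parallel,

$$\begin{aligned}
m_{ji}^{(t+1)}(x_i)&=\min_{x_j}\big[\psi_{ji}^{(t)}(x_j)+J_{ij}x_ix_j\big],\\
\big(\hat x_{ij}^{(t+1)},\hat x_{ji}^{(t+1)}\big)&=\arg\min_{x_i,x_j}\big[\psi_{ij}^{(t)}(x_i)+\psi_{ji}^{(t)}(x_j)+J_{ij}x_ix_j\big].
\end{aligned}\tag{2}$$

*Remark 1.* The choice $\sigma=0$ gives min-sum. The constant choice $\sigma_{ij}=s/(1-s)$ gives the algorithm of [16] with weighting factor $s$, after all its local functions are divided by $1-s$.

### 2.2 Message-Updating Expressions

The messages are quadratic. Let $-b_{ij}^{(t)}$ be the second derivative of $m_{ji}^{(t)}$. Then $b^{(0)}=0$ and

$$b_{ij}^{(t+1)}=\frac{R_{ij}^2}{d_{ji}^{(t)}},\qquad d_{ij}^{(t)}=1+\sigma_{ij}-\sum_{k\in N(i)\setminus j}b_{ik}^{(t)}.\tag{3}$$

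At $x_i=\hat x_{ij}^{(t+1)}$, the first minimum in (2) is attained at $\hat x_{ji}^{(t+1)}$. Hence $m_{ji}^{(t)}$ has derivative $-R_{ij}\hat x_{ji}^{(t)}-b_{ij}^{(t)}(x_i-\hat x_{ij}^{(t)})$, which is also true for $t=0$. The second minimization in (2) thus becomes

$$d_{ij}^{(t)}\hat x_{ij}^{(t+1)}-R_{ij}\hat x_{ji}^{(t+1)}=h_i+\sigma_{ij}\hat x_{ij}^{(t)}+\sum_{k\in N(i)\setminus j}\big(R_{ik}\hat x_{ki}^{(t)}-b_{ik}^{(t)}\hat x_{ik}^{(t)}\big).\tag{4}$$

We omit the time index for a moment. Let $\tau_i=1-\sum_kb_{ik}$ and $S=\operatorname{diag}(\sigma)$. For $x\in\mathbb R^{\vec E}$ and $y\in\mathbb R^n$, define

$$(Py)_{ij}=y_i,\qquad (Tx)_{ij}=\tau_ix_{ij},\qquad (Cx)_{ij}=R_{ij}x_{ji}-b_{ij}x_{ij}.$$

Put $M=T+S-C$ and $F=T-PP^\top C$. In coordinates,

$$(Mx)_{ij}=d_{ij}x_{ij}-R_{ij}x_{ji},\qquad (Fx)_{ij}=x_{ij}-\sum_kR_{ik}x_{ki}+\sum_kb_{ik}(x_{ik}-x_{ij}).\tag{5}$$

The matrix $M$ consists of one $2\times2$ block per edge, and (2) is well posed when $M\succ0$. Equation (4) reads $M(\hat x^{(t+1)}-\hat x^{(t)})=Ph-F\hat x^{(t)}$. Since $FP=PJ$, the error $e^{(t)}=Px^*-\hat x^{(t)}$ satisfies

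$$e^{(t+1)}=L^{(t)}e^{(t)},\qquad L=I-M^{-1}F.\tag{6}$$

We also record two identities that follow from (3) and (4):

$$(MLx)_{ij}=\sigma_{ij}x_{ij}+\sum_{k\in N(i)\setminus j}(Cx)_{ik},\qquad (C^{(t+1)}x)_{ik}=\frac{R_{ik}}{d_{ki}^{(t)}}(M^{(t)}x)_{ki}.\tag{7}$$

### 2.3 Convergence Time

From now on, symbols without a time index denote limits as $t\to\infty$.

**Definition 1.** *The weights $\sigma$ are admissible if $M^{(t)}\succ0$ for all $t$, the sequence $b^{(t)}$ converges, and $M\succ0$. The convergence factor is then $\rho_\sigma(J)=\rho(L)$. The convergence time is $\mathcal T_\sigma(J)=1/(1-\rho_\sigma(J))$, or $\infty$ if $\rho_\sigma(J)\ge1$. Its infimum over admissible $\sigma\ge0$ is $\mathcal T_*(J)$.*

There are induced norms in which $\|L\|$ is arbitrarily close to $\rho(L)$. As $L^{(t)}\to L$, (6) gives $\limsup_t\|e^{(t)}\|^{1/t}\le\rho_\sigma(J)$ for every $h$. All our upper bounds concern this asymptotic factor. We do not bound the transient.

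## 3 Acceleration of Min-Sum-Min Algorithm

We first show that feedback does not help on attractive matrices. We then construct accelerating weights from frustrated edges, and combine the two results.

### 3.1 Attractive Matrices

In this subsection $R\ge0$. We use three Perron–Frobenius facts about a nonnegative matrix $B$ [14]. It has a nonnegative eigenvector for $\rho(B)$. If $Bu\ge\lambda u$ for some nonzero $u\ge0$, then $\rho(B)\ge\lambda$. If $Bu<u$ entrywise for some $u>0$, then $\rho(B)<1$.

We begin with $\sigma=0$, and view (3) as a computation of conductances, in the spirit of the electrical analysis in [12]. Let $v>0$ be the unit eigenvector of $J$ for $\lambda_{\min}$, and put

$$a_{ij}=R_{ij}v_iv_j,\qquad g_{ij}^{(t)}=a_{ij}-b_{ij}^{(t)}v_i^2,\qquad \Gamma_{ij}^{(t)}=\lambda_{\min}v_i^2+\sum_{k\in N(i)\setminus j}g_{ik}^{(t)}.$$

Since $v_i^2=\lambda_{\min}v_i^2+\sum_ka_{ik}$, (3) becomes

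$$d_{ij}^{(t)}v_i^2=a_{ij}+\Gamma_{ij}^{(t)},\qquad \frac1{g_{ji}^{(t+1)}}=\frac1{a_{ij}}+\frac1{\Gamma_{ij}^{(t)}}.\tag{8}$$

By induction, $g^{(t)}>0$ and $\Gamma_{ij}^{(t)}\ge\lambda_{\min}v_i^2$. Hence $M^{(t)}$ is positive definite, uniformly in $t$. The recursion (3) is monotone, so $b^{(t)}$ increases to a finite limit. We mark the min-sum limits by a circle, as in $b^\circ$ and $M^\circ$, and write $g,\Gamma$ for the positive limits in (8).

For arbitrary nonnegative weights, even time-varying ones, induction in (3) gives $b^{(t)}\le b^\circ$ and $d^{(t)}\ge d^\circ$. Thus $M^{(t)}\succeq M^\circ\succ0$, and all constant weights are admissible by monotonicity. The inverse of each block of $M^{(t)}$ is entrywise nonnegative. By (7), $B=MLM^{-1}$ is a nonnegative matrix.

Consider the vector $\bar u_{ij}=\Gamma_{ij}/v_i$. By (8), $R_{ik}\bar u_{ki}/d^\circ_{ki}=g_{ik}/v_i$, and so

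$$(B^\circ\bar u)_{ij}=\frac1{v_i}\sum_{k\in N(i)\setminus j}g_{ik}<\bar u_{ij}.\tag{9}$$

Therefore $\lambda:=\rho_0(J)<1$.

*Comparison with min-sum.* We may assume $\lambda>0$. Take a nonzero $u\ge0$ with $B^\circ u=\lambda u$, and put $x=(M^\circ)^{-1}u\ge0$. By (7), $c=C^\circ x$ is nonnegative. With $y_i=\sum_kc_{ik}$, we have

$$\tau_i^\circ x_{ij}=u_{ij}+c_{ij}=\frac{y_i-c_{ij}}\lambda+c_{ij}\in\Big[y_i,\frac{y_i}\lambda\Big].$$

Also $\tau_i^\circ v_i^2=\lambda_{\min}v_i^2+\sum_kg_{ik}>0$. Hence $x_{ik}\ge\lambda x_{ij}$ for all $j,k\in N(i)$.

Now take any nonnegative weights. We subtract $(1-\lambda)M^\circ x-F^\circ x=0$ from $(1-\lambda)Mx-Fx$ and use (5). The result is

$$\big(M(L-\lambda I)x\big)_{ij}=(1-\lambda)\sigma_{ij}x_{ij}+\sum_{k\in N(i)\setminus j}(b^\circ_{ik}-b_{ik})(x_{ik}-\lambda x_{ij})\ge0.\tag{10}$$

Thus $B(Mx)\ge\lambda Mx$, where $Mx\ge u$. It follows that $\rho_\sigma(J)\ge\lambda$.

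Inequality (10) also holds at each finite time, for time-varying weights. Suppose $h>0$. Then $x^*=\sum_kR^kh>0$, so $e^{(0)}\ge c_0x$ for some $c_0>0$. The vectors $z^{(t)}=e^{(t)}-c_0\lambda^tx$ satisfy

$$M^{(t)}z^{(t+1)}=M^{(t)}L^{(t)}z^{(t)}+c_0\lambda^tM^{(t)}(L^{(t)}-\lambda I)x.$$

Both $z^{(0)}$ and $C^{(0)}z^{(0)}$ are nonnegative. If the same holds at time $t$, then (7) and (10) give $M^{(t)}z^{(t+1)}\ge0$, and it holds again at time $t+1$. Hence $e^{(t)}\ge c_0\lambda^tx$ for all $t$.

*The speed of min-sum.* Suppose $|E|>|V|$. Call $[j,i]$ *long* if an infinite non-backtracking walk starts with $j,i$. Its *continuations* are the long pairs $[i,k]$ with $k\ne j$.

Following continuations, we reach within $2|E|$ pairs a pair with at least two continuations. Otherwise the walk would become periodic without branching. Its periodic part would lie in the 2-core of $G$, whose directed edges are all long, and would visit only nodes of degree two in that core. The core is connected, so it would be a single cycle. This contradicts $|E|>|V|$.

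Let $\varrho$ be the maximum of $1/g_{ji}$ over long pairs, and let $a_{\min}$ be the smallest $a_{ij}$ over the edges. Applying (8) along such a walk gives $\varrho\le2|E|/a_{\min}+\varrho/2$. Hence $\varrho\le4|E|/a_{\min}$.

A pair $[i,k]$ that is not long leads into a finite tree. By (8) and induction, $g_{ik}$ is then at most $\lambda_{\min}$ times the sum of $v_l^2$ over that tree. The trees at $i$ are disjoint and $\|v\|=1$. So, for long $[j,i]$, the sum of $g_{ik}$ over its continuations is at least

$$\Gamma_{ij}-\lambda_{\min}\ge(1-\lambda_{\min}\varrho)\Gamma_{ij},$$

where we used $\Gamma_{ij}\ge g_{ji}\ge1/\varrho$. Let $u'_{ij}=\bar u_{ij}$ if $[j,i]$ is long, and $u'_{ij}=0$ otherwise. The computation in (9) gives $B^\circ u'\ge(1-\lambda_{\min}\varrho)u'$. We have proved the following.

**Theorem 1.** *Let $J$ be attractive. Every $\sigma\ge0$ is admissible and satisfies $\rho_\sigma(J)\ge\rho_0(J)$. If $h>0$, there is $c>0$ such that $\|e^{(t)}\|\ge c\,\rho_0(J)^t$ for all $t$, under every time-varying choice of nonnegative weights. If $|E|>|V|$, then*

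$$\mathcal T_*(J)=\mathcal T_0(J)\ge\frac{a_{\min}}{4|E|\,\lambda_{\min}}.$$

### 3.2 Frustrated Matrices

Let $J_0=I-R_0$ be a fixed positive semidefinite matrix with unit diagonal and rank $n-1$. Let $v$ be a unit null vector, and put

$$J_\epsilon=(1-\epsilon)J_0+\epsilon I.\tag{11}$$

Then $\lambda_{\min}(J_\epsilon)=\epsilon$ and $\kappa=\Theta(1/\epsilon)$ as $\epsilon\to0$. An edge $(i,j)$ is *frustrated* if $(R_0)_{ij}v_iv_j<0$.

**Definition 2.** *Let $v_o\ne0$. For a partition $N(o)=V_1\cup\dots\cup V_m$, put*

$$p_l=\sum_{j\in V_l}(R_0)_{oj}\frac{v_j}{v_o},\qquad q_l=1-p_1-\dots-p_l.$$

*The node $o$ has order $m\ge2$ if some partition satisfies $(-1)^lq_l>0$ for $1\le l\le m-1$.*

The $q_l$ are partial sums of the equation $(J_0v)_o/v_o=0$, so $q_0=1$ and $q_m=0$. If $(o,j)$ is frustrated, then $o$ has order two, as the choice $V_2=\{j\}$ shows.

We will make node $o$ see the class $V_l$ with a lag proportional to $r_l$. The next lemma chooses the lags so that their effects cancel up to order $m-1$. It is a moment problem of the kind studied by Hobby and Rice [5], with prescribed step heights.

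**Lemma 1.** *Let $q_0=1$, $q_m=0$ and $(-1)^lq_l>0$ for $1\le l\le m-1$. Put $p_l=q_{l-1}-q_l$. There are $0<r_1<\dots<r_m=1$ with*

$$\sum_{l=1}^mp_lr_l^k=0,\qquad k=1,\dots,m-1.\tag{12}$$

*Proof.* Put $r_0=0$, and let $\bar q$ be the step function equal to $q_l$ on $(r_l,r_{l+1})$. The sum in (12) equals $k\int_0^1\bar q(x)x^{k-1}dx$. So (12) says that $\bar q$ is orthogonal to all polynomials of degree at most $m-2$. A nonzero step function with this property has at least $m-1$ sign changes, since otherwise one of these polynomials would match its signs.

The allowed vectors $(q_1,\dots,q_{m-1})$ form an open orthant. We show that those for which (12) is solvable form a nonempty, open and closed subset.

For any increasing positive $r$, the Lagrange weights $p_l=\prod_{k\ne l}r_k/(r_k-r_l)$ sum to one and satisfy (12). The resulting $\bar q$ has $m-1$ sign changes, so its heights lie in the orthant. Thus the subset is nonempty.

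The Jacobian of (12) in $r_1,\dots,r_{m-1}$ is $[kp_lr_l^{k-1}]$. This is a Vandermonde matrix with nonzero row and column factors. Thus the subset is open.

Finally, let solvable vectors converge within the orthant. Along a subsequence, the breakpoints converge too. The limiting step function is nonzero and has the same orthogonality, so none of its $m$ steps has collapsed. Thus the subset is closed. □

Suppose now that $o$ has order $m$. Let $r^*$ be given by Lemma 1, and let $r$ be close to $r^*$, with $r_m=1$. For small $\eta,\delta>0$, we apply to $J_\epsilon$ the weights

$$\sigma_{ij}=\frac1{\delta\alpha_{ij}},\qquad \alpha_{jo}=\frac\eta{r_l}\ \ (j\in V_l),\qquad \alpha_{ij}=1\ \text{ for all other pairs}.\tag{13}$$

We call $(r,\eta,\delta,\epsilon)=(r^*,0,0,0)$ the *base point*, and analyze (13) in four steps.

*Step 1: analytic dependence.* The recursion (3) takes the form

$$b_{ij}\leftarrow\frac{\delta\alpha_{ji}R_{ij}^2}{1+\delta\alpha_{ji}\big(1-\sum_{k\in N(j)\setminus i}b_{jk}\big)}.$$

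Near the base point, this map is a contraction of the cube $\|b\|_\infty\le1$ into itself. So $b^{(t)}$ converges. By the implicit function theorem, the limit is analytic in $(r,\eta,\delta,\epsilon)$, and it vanishes at $\delta=0$. For small positive $\eta,\delta$ we have $d_{ij}^{(t)}\ge1/\delta-n>1\ge|R_{ij}|$, so the weights are admissible.

With $A=\operatorname{diag}(\alpha)$, we obtain

$$L=I-\delta AQ,\qquad Q=\big(I+\delta(T-C)A\big)^{-1}F.\tag{14}$$

The matrix $Q$ is analytic in a full neighborhood of the base point. At $\epsilon=0$ it annihilates $Pv$. At $\delta=0$ it equals $I-PU$, where $(Ux)_i=\sum_kR_{ik}x_{ki}$. For a diagonal matrix $\Theta=\operatorname{diag}(\theta)$, Sylvester's identity gives

$$\det(I-\Theta PU)=\det\big(I_n-[R_{ik}\theta_{ki}]_{i,k}\big).\tag{15}$$

*Step 2: fast and slow eigenvalues.* Let $n_o=|N(o)|$, and let $J'$ be $J_0$ without row and column $o$. Since $v_o\ne0$, we have $J'\succ0$. At the base point, (15) with $\theta=\alpha/(\zeta+\alpha)$ yields

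$$\det(\zeta I+AQ)=\zeta^{n_o}(1+\zeta)^{2|E|-n_o-n+1}\det(\zeta I+J').$$

So there $AQ$ has $2|E|-n_o$ positive eigenvalues, which we call *fast*. The other $n_o$ eigenvalues are zero.

To resolve the latter, let $D$ be diagonal, with entry $r_l$ at $[j,o]$ for $j\in V_l$ and entry $\eta$ elsewhere. Define

$$\Phi(\xi)=\det(\xi D+Q).$$

The coefficients of this polynomial are analytic in the parameters. For $\eta\ne0$ we have $D=\eta A^{-1}$, so the roots $\xi$ correspond to the eigenvalues $-\eta\xi$ of $AQ$, with multiplicities.

Set $\eta=\delta=\epsilon=0$ and apply (15) with $\Theta=(I+\xi D)^{-1}$. The $n\times n$ matrix in (15) then differs from $J_0$ only in row $o$. The adjugate of $J_0$ is a multiple of $vv^\top$, so the cofactors along that row are $(v_k/v_o)\det J'$. Therefore, for every $r$,

$$\Phi(\xi)=\det J'\,\prod_{l=1}^m(1+\xi r_l)^{|V_l|}\Big(1-\sum_{l=1}^m\frac{p_l}{1+\xi r_l}\Big).\tag{16}$$

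At $r=r^*$, the last factor is $O(\xi^m)$ by (12) and $\sum_lp_l=1$. Its numerator has degree $m$ and leading coefficient $\prod_lr_l^*$. Hence, at the base point,

$$\Phi(\xi)=\det J'\;\xi^m\prod_{l=1}^mr_l^*(1+\xi r_l^*)^{|V_l|-1}.\tag{17}$$

Finally, $\Phi(0)=\det Q$ vanishes whenever $\epsilon=0$. So $\Phi(0)=\epsilon\Psi$, with $\Psi$ analytic in the parameters. At $\delta=0$, (15) gives $\det Q=\det J_\epsilon$. At the base point, $\Psi$ is thus the product of the nonzero eigenvalues of $J_0$, which is positive.

*Step 3: moving the multiple root.* We require $\Phi$ to have an $m$-fold root at $\xi=-\nu$:

$$\Phi^{(k)}(-\nu)=0,\qquad k=0,\dots,m-1.\tag{18}$$

The unknowns are $(\epsilon,r_1,\dots,r_{m-1})$, and the parameters are $(\nu,\eta,\delta)$. By (17), the base point solves (18) with $\nu=0$. There, the first row of the Jacobian is $(\Psi,0,\dots,0)$. Moreover, (16) gives

$$\frac{\partial\Phi}{\partial r_l}=\det J'\prod_{i=1}^m(1+\xi r_i^*)^{|V_i|}\cdot p_l\sum_{k=1}^{m-1}k(-r_l^*)^{k-1}\xi^k+O(\xi^m).$$

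The common prefactor is nonzero at $\xi=0$. Since $p_l\neq0$ and the $r_l^*$ are distinct, these $m-1$ series are linearly independent modulo $\xi^m$. Hence the Jacobian is invertible, and (18) has an analytic solution for all small $(\nu,\eta,\delta)$.

Along this solution, write $\Phi(\xi)=(\xi+\nu)^m\tilde\Phi(\xi)$. The coefficients of $\tilde\Phi$ are continuous, and $\tilde\Phi(0)>0$ near the base point by (17). Evaluating at zero gives $\epsilon\Psi=\nu^m\tilde\Phi(0)$. So there is a constant $c_1$ with

$$0<\epsilon\le c_1\nu^m\qquad\text{for small }\nu>0.\tag{19}$$

*Step 4: the remaining eigenvalues.* By Hurwitz's theorem, $\tilde\Phi$ has $n_o-m$ roots close to the points $-1/r_l^*$. Hence there is a compact set $\mathcal K$ in the open right half-plane with the following property. For all small $\nu,\eta,\delta>0$, the fast eigenvalues of $AQ$ lie in $\mathcal K$, another $n_o-m$ lie in $\eta\mathcal K$, and the last $m$ equal $\eta\nu$. The last two groups are $O(\eta)$, so they are distinct from the first, and the list is complete.

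Now fix $\eta,\delta>0$ so small that also $|1-\delta a|<1$ on $\mathcal K\cup\eta\mathcal K$. By (14), $\rho(L)=1-\delta\eta\nu$ for all small $\nu>0$. By (19) and continuity, every small $\epsilon>0$ is attained, with $\nu\ge(\epsilon/c_1)^{1/m}$. This establishes our second theorem.

**Theorem 2.** *Let $J_0\succeq0$ have unit diagonal, rank $n-1$ and a node of order $m$. There are $c,\epsilon_0>0$, depending on $J_0$, such that for every $\epsilon\in(0,\epsilon_0)$ some admissible positive weights satisfy*

$$\rho_\sigma(J_\epsilon)\le1-c\,\epsilon^{1/m}.$$

*These weights stay bounded as $\epsilon\to0$. In particular, $\mathcal T_*(J_\epsilon)=O(\kappa^{1/m})$.*

*Remark 2.* Every order $m\ge2$ occurs, already for $n=m+1$. Take $q_l=(-1)^l$ for $l<m$, $q_m=0$ and $p_l=q_{l-1}-q_l$. With $\bar x$ the mean of $x_1,\dots,x_m$, consider the form

$$\Big(x_o-\sum_{l=1}^mp_lx_l\Big)^2+\sum_{l=1}^m(x_l-\bar x)^2.$$

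It vanishes exactly on the constant vectors, and the row of $o$ is $(1,-p_1,\dots,-p_m)$. Rescaling $x_1,\dots,x_m$ to unit diagonal does not change the numbers in Definition 2. So no positive exponent of $\kappa$ is a lower bound for all $J_0$. This is compatible with worst-case lower bounds of order $\sqrt\kappa$, in which the dimension grows with $\kappa$.

### 3.3 The Role of Walk-Summability

Suppose that $v$ has no zero entries and that $|E|>|V|$. Changing the signs of variables conjugates $L$ and preserves $\bar R$, so we may take $v>0$.

If no edge is frustrated, then $J_\epsilon$ is attractive and $\rho(\bar R)=1-\epsilon$. Theorem 1 applies, and $a_{\min}$ stays bounded away from zero as $\epsilon\to0$. If some edge is frustrated, then $\rho(\bar R_0)\ge v^\top\bar R_0v>v^\top R_0v=1$. So $J_\epsilon$ is not walk-summable for small $\epsilon$, and Theorem 2 applies with $m=2$. Together, the two cases give a dichotomy.

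**Corollary 1.** *Let $J_0\succeq0$ have unit diagonal and a null space spanned by a vector without zero entries, and let $|E|>|V|$. As $\epsilon\to0$, exactly one of the following holds:*

1. *$J_\epsilon$ is walk-summable, and $\mathcal T_*(J_\epsilon)=\Omega(\kappa)$.*
2. *$J_\epsilon$ is not walk-summable, and $\mathcal T_*(J_\epsilon)=O(\sqrt\kappa)$.*

## 4 Explicit Choice of the Weights

The weights in Theorem 2 require the null vector, and its constants may deteriorate with $n$. In this section we remove both drawbacks for a class of matrices that may have many small eigenvalues.

We call $J$ *homogeneous* if the nonzero off-diagonal entries of every row have the same list of magnitudes $w_1,\dots,w_d$, in any order. The signs are arbitrary. Periodic constant-coefficient stencils are of this type. Put $\omega=\sum_kw_k^2$. For a parameter $K>\max(2\omega,\,2\max_kw_k)$, define

$$b_k=\frac{K-\sqrt{K^2-4w_k^2}}2,\qquad \tau=1-\sum_kb_k,\qquad \sigma_k=K-2b_k-\tau.\tag{20}$$

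Both directions of an edge of magnitude $w_k$ receive the weight $\sigma_k$. We further put

$$\varphi=K-2\omega,\qquad \chi=\sum_k\frac{w_k+b_k}{2(K-b_k+w_k)-\tau},\qquad \bar\chi=\min\Big\{\chi,\frac\Lambda K-1\Big\},$$

where $\Lambda$ is any upper bound on $\lambda_{\max}$. Our assumptions are

$$\tau\le\min_k(K-b_k-w_k)\qquad\text{and}\qquad\bar\chi<1.\tag{21}$$

### 4.1 Convergence Analysis

*Admissibility.* We have $0<b_k<w_k<K/2$ and $b_k(K-b_k)=w_k^2$. Hence

$$\sum_k(w_k^2-b_k^2)=\sum_kb_k(K-2b_k)=\sum_k(2w_k^2-Kb_k)=K\tau-\varphi.\tag{22}$$

In particular $K\tau>\varphi>0$. By (21), $K-2b_k>\tau$, so the weights are positive. Also $K\tau>\tau\sum_kb_k$ by (22), that is, $K>1-\tau$.

Set $b_{ij}=b_k$ on edges of magnitude $w_k$. This is a fixed point of (3), with $d_{ij}=K-b_{ij}>|R_{ij}|$. By monotonicity, every step is well posed and $b^{(t)}$ increases to a limit $\tilde b\le b$. Let $\vartheta=\max_{ij}(b_{ij}-\tilde b_{ij})/b_{ij}$. Subtracting the two fixed-point equations gives

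$$b_{ij}-\tilde b_{ij}\le\frac{b_{ij}}{K-b_{ij}}\sum_{k\in N(j)\setminus i}(b_{jk}-\tilde b_{jk})\le\vartheta\,b_{ij}\,\frac{1-\tau-b_{ij}}{K-b_{ij}}.$$

The last fraction is less than one, so $\vartheta=0$. The weights are thus admissible, with limit $b$.

*Reduction to a scalar equation.* We have $T=\tau I$. Let $X$ swap the two coordinates of an edge. On that edge,

$$M=(K-b_{ij})I-R_{ij}X,\qquad C=R_{ij}X-b_{ij}I,\qquad Y:=C(KI-M)=(R_{ij}^2-b_{ij}^2)I.$$

The weights (20) were chosen to produce the last identity with the same $K$ on every edge. By (21), the eigenvalues $M_a$ of $M$ lie in $[\tau,3K/2]$.

Let $Lx=\lambda x$ with $x\ne0$, and write $\lambda=1+\tau z$. Then $(I+zM)x=Py$, where $y=P^\top Cx/\tau$. Suppose that $I+zM$ is invertible. Then $y\ne0$, and we normalize it to $\|y\|=1$. Eliminating $x$, as in the Ihara–Bass formula [15], we get

$$\tau y=P^\top C(I+zM)^{-1}Py.\tag{23}$$

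We multiply (23) by $1+Kz$ and use

$$(1+Kz)\,C(I+zM)^{-1}=C+zY(I+zM)^{-1},\qquad \tau I-P^\top CP=J.$$

We then take the inner product with $y$ and diagonalize each block of $M$. With $\mu=y^*Jy\in[\lambda_{\min},\Lambda]$, the result is

$$\mu+K\tau z=z\sum_a\frac{\pi_a}{1+zM_a},\qquad \pi_a\ge0,\qquad\sum_a\pi_a=y^*P^\top YPy=K\tau-\varphi.\tag{24}$$

The last equality follows from homogeneity and (22). We distinguish three cases.

*Case 1: $\lambda$ is not real.* Then $I+zM$ is invertible. We adapt the argument of Kotani and Sunada [7] for non-backtracking matrices. Dividing (24) by $z$ gives

$$K\tau+\frac{\mu\bar z}{|z|^2}=\sum_a\pi_a\frac{1+\bar zM_a}{|1+zM_a|^2}.$$

Since $1$ and $\bar z$ are linearly independent over $\mathbb R$, we obtain $K\tau=\sum_a\pi_a/|1+zM_a|^2$. So $|1+zM_a|^2\le1-\varphi/(K\tau)$ for some $a$. Writing $\lambda=(1-\tau/M_a)+(\tau/M_a)(1+zM_a)$, we conclude that

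$$|\lambda|\le1-\frac\varphi{2KM_a}\le1-\frac\varphi{3K^2}.$$

*Case 2: $\lambda\ge0$.* If $1+zM_a\le0$ for some $a$, then $\lambda\le1-2\tau/(3K)\le1-\varphi/(3K^2)$. Otherwise $z/(1+zM_a)\le z$ for all $a$, and (24) gives $\mu+\varphi z\le0$. Hence $\lambda\le1-\tau\lambda_{\min}/\varphi$.

*Case 3: $\lambda<0$.* Then $z<-1/\tau$, so $I+zM$ is negative definite. The right side of (24) is positive, which gives $|\lambda|<\Lambda/K-1$.

Suppose in addition that $\chi<1$. On an edge of magnitude $w_k$, the only positive eigenvalue of $-C$ is $w_k+b_k$, and $M$ equals $K-b_k+w_k$ on its eigenvector. So (23) implies

$$1=y^*P^\top(-C)\big((1+|\lambda|)M-\tau I\big)^{-1}Py\le\sum_k\frac{w_k+b_k}{(1+|\lambda|)(K-b_k+w_k)-\tau}.$$

If $|\lambda|\ge1$, the sum is at most $\chi$, which is impossible. So $|\lambda|<1$. Then $(1+|\lambda|)M_a-\tau\ge|\lambda|(2M_a-\tau)$, and the sum is at most $\chi/|\lambda|$. Thus $|\lambda|\le\chi$. Since $\bar\chi<1$, we have $|\lambda|\le\bar\chi$ whether or not $\chi<1$.

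The three cases yield the following bound.

**Theorem 3.** *Let $J$ be homogeneous, let $K>\max(2\omega,2\max_kw_k)$, and assume (21). Then the weights (20) are positive and admissible, and*

$$\rho_\sigma(J)\le\max\Big\{\bar\chi,\ 1-\frac{\tau\lambda_{\min}}{K-2\omega},\ 1-\frac{K-2\omega}{3K^2}\Big\}.$$

The last two terms balance when $K-2\omega$ is of order $\sqrt{\lambda_{\min}}$.

**Corollary 2.** *Let $J_0\succeq0$ be singular and homogeneous, with unit diagonal, $\lambda_{\max}(J_0)\le\Lambda$ and $\max_kw_k<\omega$. Suppose that both inequalities in (21) are strict at $K=2\omega$. There are $c,\epsilon_0>0$, depending only on $w_1,\dots,w_d$ and $\Lambda$, such that the weights (20) for $J_\epsilon$, with $K=2(1-\epsilon)^2\omega+\sqrt\epsilon$, satisfy*

$$\rho_\sigma(J_\epsilon)\le1-c\sqrt\epsilon\qquad(0<\epsilon<\epsilon_0).$$

*If all $w_k$ are equal, this is the algorithm of [16] with $s=\sigma_1/(1+\sigma_1)$.*

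*Proof.* The matrix $J_\epsilon$ has magnitudes $(1-\epsilon)w_k$, smallest eigenvalue $\epsilon$, and largest eigenvalue at most $\Lambda$. For this matrix $\varphi=\sqrt\epsilon$. The quantities in (21) are continuous at $\epsilon=0$, where $\tau>0$ by (22). So Theorem 3 applies for small $\epsilon$ and gives the bound. The last claim is Remark 1. □

### 4.2 Examples

Table 2 checks the assumptions of Corollary 2 for four families of singular matrices:

- The edge Laplacian $Z^\top Z/2$, where $Z$ is the oriented incidence matrix of a connected simple $\Delta$-regular graph, $\Delta\ge3$. It arises in least-squares flow problems. We take $\Lambda=\Delta$.
- The identity plus one third of the adjacency matrix of a triangular torus whose sides are multiples of three.
- The fourth-difference stencil $(1,-4,6,-4,1)/6$ on a cycle of length at least five. We take $\Lambda=8/3$.
- The thin-plate matrix, which is the squared five-point Laplacian divided by 20, on a torus with sides at least five.

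**Table 2.** The quantities in (21) at $K=2\omega$. Decimals are rounded.

| Model | Magnitudes (multiplicities) | $K$ | $\tau$ | $\min_k(K-b_k-w_k)$ | Bound on $\bar\chi$ |
|---|---|---|---|---|---|
| edge Laplacian | $1/2\ (2\Delta-2)$ | $\Delta-1$ | $<1$ | $>1$ | $1/(\Delta-1)$ |
| triangular | $1/3\ (6)$ | $4/3$ | 0.4641 | 0.9107 | 0.9426 |
| fourth difference | $2/3\ (2),\ 1/6\ (2)$ | $17/9$ | 0.4194 | 0.9468 | $7/17$ |
| thin plate | $2/5\ (4),\ 1/10\ (4),\ 1/20\ (4)$ | $69/50$ | 0.4525 | 0.8522 | 0.9987 |

The thin plate has the smallest margin. Its three values of $b_k$ are $0.127772$, $0.007285$ and $0.001814$, which give $\chi\approx4(0.185057+0.043036+0.021555)<0.9987$.

In all four families $\sum_kw_k>1$, so $J_\epsilon$ is not walk-summable for small $\epsilon$. The Jacobi-relaxation algorithm and the double-loop algorithm with $J+\gamma I$ need time $\Omega(\kappa)$. The min-sum-min algorithm needs $O(\sqrt\kappa)$, uniformly in the size of the graph. In the first two families a single weight suffices. For edge Laplacians of cubic graphs, for example, the weighting factor tends to $s\approx0.559$ as $\epsilon\to0$.

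## 5 Conclusion

We have shown that the feedback of the min-sum-min algorithm can act as momentum, although it is a convex penalty on movement. It never improves on min-sum for attractive matrices. Near a fixed singular matrix satisfying the assumptions of Corollary 1, edge-specific feedback accelerates exactly when walk-summability fails, and a node of order $m$ gives convergence time $O(\kappa^{1/m})$. For the homogeneous matrices of Corollary 2, closed-form weights give $O(\sqrt\kappa)$ uniformly in the dimension.

We have not determined the best exponent for a given frustrated $J_0$, since Theorem 2 is only an upper bound. It also remains open which non-homogeneous matrices admit acceleration uniformly in $n$, or with a single weight.
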